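# Dose–Response Curve Estimation: The Least Excess Risk of Borrowing from a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Mixing a parametric fit with a nonparametric estimate of a dose–response curve can lower the risk when the model is right. Ideally it would never raise the risk when the model is wrong. We determine how closely this aim can be met with binary outcomes. There are $n$ subjects at each of $K$ doses, the loss is total squared error at those doses, the benchmark is the vector of observed response rates, and the true curve is unrestricted. Suppose that an estimator must save $\gamma/n$ in risk throughout a ball of parameters in a regular $q$-parameter model. For fixed $K\ge q+3$ and $\gamma$ below an explicit James–Stein level, the least possible worst-case excess over the benchmark has exact order
$$(n\log n)^{-2}\left\{n^{(K-q-2)/2}(\log n)^{K-2}\right\}^{-2^K}$$
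as $n\to\infty$. For a probit model on five doses this is $n^{-18}(\log n)^{-98}$, whereas with four doses the excess is at least of order $1/n$. For fixed $n\ge2$ and $K\to\infty$, saving a fixed fraction of the risk on a family of nondecreasing curves bounded away from 0 and 1 costs a doubly exponentially small excess. We find the first two terms of the inner exponent. The lower bounds hold for all estimators.

**Key words:** Admissibility; Binomial proportions; Dose–response curve; Lower bound; Model misspecification; Stein effect.

## 1. Introduction

A quantal bioassay treats groups of subjects at several doses and records how many respond in each group. The response probabilities can be estimated by the observed rates, which need no assumptions, or by a fitted curve such as the probit, which is more precise when its form is right.

Yuan and Yin (2011), extending work of Nottingham and Birch (2000), studied weighted averages of a parametric and a nonparametric estimate, with global or dose-specific weights. Their guarantee under misspecification is consistency at each fixed curve. In their simulations, which use five or twenty doses, the mixtures generally gain under probit curves and sometimes lose under other curves. We ask how far this guarantee can be strengthened. If an estimator makes a real gain under the model, how small can its largest loss be?

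For normal data the loss can be zero, provided that the model leaves at least three residual dimensions (James and Stein, 1961; Stein, 1981). Bickel (1984) and Armstrong, Kline, and Sun (2023) studied trade-offs in which some loss is accepted. Hansen (2016) extended Stein's domination to first-order asymptotic risk in general parametric models. For discrete data, Fienberg and Holland (1973) obtained asymptotic improvements on observed proportions. Xie, Kou, and Brown (2016) and Chen and Lei (2026) tuned binomial shrinkage estimators by estimating their risk.

With binary outcomes, however, the loss cannot be exactly zero. Johnson (1971) proved that a vector of binomial proportions is admissible in every dimension, and Gutmann (1982) showed that there is no Stein effect on a finite sample space; see also Brown (1981). These results are qualitative. They show that the least excess risk is positive, and first-order asymptotics can at best show that it is $o(1/n)$. To our knowledge, its size has not been determined.

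We obtain matching upper and lower bounds, both when the groups grow and when the number of doses grows. One mechanism governs the two cases. Say that a dose has a *partial response* if some but not all of its subjects respond. Each such dose allows a suitably scaled excess risk to be squared, and no estimator can do essentially better.

Several of our tools have precedents. The lower bound makes the stepwise Bayes argument of Johnson (1971) and Brown (1981) quantitative. Repeated square roots of the same kind occur in error bounds for degenerate convex systems (Sturm, 2000). Difference inequalities and harmonic sums were used for discrete exponential families by Hudson (1978) and Ghosh, Hwang, and Tsui (1983). Shrinkage by a mixture of superharmonic functions follows Stein (1981) and George (1986).

Section 2 states the results and describes the estimators. Section 3 specializes them to the probit model, and Section 4 discusses their scope. The proofs are in Appendices A–C.

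## 2. Least Excess Risk

### 2.1 *Risk Criterion*

Let $x_1<\dots<x_K$ be the doses, and let $Y_i\sim\mathrm{Bin}(n,p_i)$ be independent, where $p_i=p(x_i)$. The nonparametric estimate is $\tilde p=Y/n$. At the design doses it coincides with a kernel-weighted average whose window contains only one dose. For an estimator $\delta$ of $p=(p_1,\dots,p_K)$, write
$$R(\delta,p)=\mathrm E_p\|\delta-p\|^2,\qquad R_0(p)=R(\tilde p,p)=\frac1n\sum_{i=1}^Kp_i(1-p_i).$$
This risk is the discrete counterpart of the mean integrated squared error. The *maximum excess risk* is
$$M(\delta)=\sup_{p\in[0,1]^K}\{R(\delta,p)-R_0(p)\}.$$
It is nonnegative, because $R_0$ vanishes at the vertices of the cube.

All estimators are allowed, including mixtures with bootstrap weights. By sufficiency and Jensen's inequality, it is enough to consider nonrandom functions of $Y$.

### 2.2 *Fixed Number of Doses*

Let $p(\theta)=(p(x_1,\theta),\dots,p(x_K,\theta))$ be a parametric model, and let $\Theta\subset\mathbb R^q$, $q\ge1$, be a closed ball of positive radius. We call the model *regular* if, on a neighborhood of $\Theta$, the map $\theta\mapsto p(\theta)$ takes values in $(0,1)^K$, is one-to-one, and has a continuous derivative of rank $q$. Put
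$$d=K-q,\qquad b_*=\min_{\theta\in\Theta}\min_i\,p_i(\theta)\{1-p_i(\theta)\}.$$
We require a saving of the same order as the risk itself:
$$R(\delta,p(\theta))\le R_0(p(\theta))-\gamma/n\quad\text{for all }\theta\in\Theta. \tag{1}$$
Let $M_n(\gamma)$ be the infimum of $M(\delta)$ subject to (1), with $\inf\emptyset=\infty$.

**THEOREM 1.** *Fix $K$, a regular model, and $\gamma>0$. There are positive constants $c$ and $C$, independent of $n$, such that the following hold for all large $n$.*

*(i) If $d\le2$, then $M_n(\gamma)\ge c/n$.*

*(ii) If $d\ge3$, then $M_n(\gamma)\ge c\,\omega_n$, where*
$$\omega_n=(n\log n)^{-2}\left\{n^{(d-2)/2}(\log n)^{K-2}\right\}^{-2^K}.$$

*(iii) If $d\ge3$ and $\gamma<(d-2)b_*$, some estimator satisfies (1) and has $M(\delta)\le C\omega_n$. It has $R(\delta,p)<R_0(p)$ whenever*
$$\max_i\,p_i(1-p_i)\ge n^{-(d-2)2^{K-2}}.$$

The proof is in Appendix B. Part (i) reflects the familiar absence of a Stein effect in two dimensions and is included for comparison. Parts (ii) and (iii) give the exact order, including the power of the logarithm. The permitted savings extend up to $(d-2)b_*/n$, which is what the James–Stein estimator saves at its target for normal observations with common variance $b_*/n$.

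The estimator adds three corrections to $\tilde p$. The first shrinks toward the model and leaves a small positive term in an unbiased estimate of the excess risk. The second spreads that term evenly over the outcomes with $K$ partial responses.

The third correction produces the exponent $2^K$. Moving an estimate inward from 0 or 1 by a small amount gives a first-order gain when the true probability is interior, and only a second-order loss when it equals that endpoint. An excess on outcomes with $j$ partial responses can therefore be exchanged, after scaling, for its square on outcomes with $j-1$. The exchange can be made $K$ times.

### 2.3 *Fixed Number of Subjects per Dose*

Let $N=N(Y)$ be the number of doses with $0<Y_i<n$. Writing $\chi_i=1-p_i^n-(1-p_i)^n$, its mean and variance are
$$\mu(p)=\sum_i\chi_i,\qquad\sigma^2(p)=\sum_i\chi_i(1-\chi_i).$$

Fix $0<\kappa<1/2$. For each $K$, let $\mathcal P_K$ be a nonempty set of nondecreasing vectors in $[\kappa,1-\kappa]^K$. A compact family of increasing probit curves on a bounded dose range is an example. Let $M_K^*(\beta)$ be the infimum of $M(\delta)$ subject to
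$$R(\delta,p)\le(1-\beta)R_0(p)\quad\text{for all }p\in\mathcal P_K. \tag{2}$$

**THEOREM 2.** *Fix $n\ge2$ and $0<\beta<1$, and let $\mathcal P_K$ be as above. As $K\to\infty$,*
$$\log_2\log\frac1{M_K^*(\beta)}=\inf_{p\in\mathcal P_K}\left\{\mu(p)-\Phi^{-1}(\beta)\,\sigma(p)\right\}+o(\sqrt K),$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix C. The leading term, of order $K$, is the smallest expected number of partial responses under the model. The fraction of risk saved enters only at order $\sqrt K$.

The upper bound is attained by a global mixture $\hat\pi\hat p+(1-\hat\pi)\check p$. Here $\hat p$ is a fit of the model, and $\check p$ is $\tilde p$ with the third correction above. The weight is 1 if a lack-of-fit statistic is small and enough doses have partial responses, and it is 0 otherwise.

Replication is essential. If $n=1$, taking $p=y$ shows that $\|\delta(y)-y\|^2\le M(\delta)$ for every outcome $y$. The triangle inequality and (2) then give $M(\delta)\ge(1-\sqrt{1-\beta})^2R_0(p)$ for $p\in\mathcal P_K$, which is of order $K$.

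## 3. Application to the Probit Model

The model $p(x,\theta)=\Phi(\theta_1+\theta_2x)$ is regular on every ball, with $q=2$, as soon as $K\ge2$. The same holds for the logit model. Table 1 gives the resulting orders.

**Table 1.** *Least maximum excess risk for a two-parameter model as $n\to\infty$. For $K\ge5$, the saving satisfies $0<\gamma<(K-4)b_*$.*

| Number of doses | Order of $M_n(\gamma)$ |
|---|---|
| 3 or 4 | at least $n^{-1}$ |
| 5 | $n^{-18}(\log n)^{-98}$ |
| 6 | $n^{-66}(\log n)^{-258}$ |
| 7 | $n^{-194}(\log n)^{-642}$ |
| 20 | $n^{-8388610}(\log n)^{-18874370}$ |

Five doses, the number in the sparse simulations and the phase II example of Yuan and Yin (2011), is thus the smallest design in which borrowing can be nearly free. For large $n$, the five-dose estimator of Theorem 1 is strictly better than the observed rates as soon as one dose has $p_i(1-p_i)\ge n^{-8}$, however badly the probit model fits.

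## 4. Conclusions

With binary outcomes, no choice of mixing weights, and no other estimator, can gain under a parametric model without losing to the observed rates somewhere. For a fixed design with at most two residual dimensions, the loss is at least of the order of the risk itself. With three or more, and a saving below the James–Stein level, it can be reduced to order $\omega_n$ and no further.

The results are asymptotic, and we have not tuned the constants for small trials. The estimator in Theorem 1 is not restricted to be a weighted average of two fits. The sharp lower bounds use curves that may be nonmonotone and may take the values 0 and 1. Maximizing only over monotone curves, using a smoother as the benchmark, or measuring loss on the effective dose scale would each give a different problem.

## Appendix A: Three Lemmas

Throughout, $n\ge2$. Write $\delta=\{Y+h(Y)\}/n$, so that
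$$D(p):=n^2\{R(\delta,p)-R_0(p)\}=\mathrm E_p\{2h\cdot(Y-np)+\|h\|^2\}. \tag{A.1}$$
Let $f_{n,r}(k)$ denote the $\mathrm{Bin}(n,r)$ probability of $k$.

The first lemma shows that a small excess risk forces $h$ to be small. For $S\subset\{1,\dots,K\}$, let $\mathcal Y_S$ be the set of outcomes with $y_i\in\{0,n\}$ for every $i\notin S$.

**LEMMA 1.** *Let $L=4+8\log n$ and $\eta=(nL)^2M(\delta)$. If $\eta\le1$ and $|S|=j$, then*
$$\sum_{y\in\mathcal Y_S}\|h(y)\|^2\le2^K(4j+1)^2\,n^jL^{j-2}\,\eta^{2^{-j}}.$$

*Proof.* Let $r_l$ and $w_l>0$ be the nodes and weights of the $n$-point Gauss–Legendre rule on $[0,1]$. The rule is symmetric and is exact for polynomials of degree at most $2n-1$. Its nodes are the zeros of the shifted Legendre polynomial $P$ of degree $n$, normalized by $P(0)=1$. On $[0,1]$ we have $|P|\le1$, and Markov's polynomial inequality gives $|P'|\le2n^2$. Hence
$$\sum_l\frac{w_l}{r_l(1-r_l)}=2\sum_l\frac{w_l}{r_l}=2\int_0^1\frac{1-P(r)}r\,dr\le2\int_0^1\min(2n^2,2/r)\,dr=L.$$

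Define a probability measure $\nu_1$ by putting mass $w_l/\{Lr_l(1-r_l)\}$ at $r_l$ and the remaining mass at 0. For polynomials $g$ of degree at most $n$,
$$\int r(1-r)g(r)\,d\nu_1(r)=L^{-1}\int_0^1g(r)\,dr.$$
Use $(k-nr)f_{n,r}(k)=r(1-r)\,\partial_rf_{n,r}(k)$ and $1\ge4r(1-r)$ to obtain
$$\int(k-nr)f_{n,r}(k)\,d\nu_1=\frac{f_{n,1}(k)-f_{n,0}(k)}L,\qquad\int f_{n,r}(k)\,d\nu_1\ge\frac4{L(n+1)}\ge\frac1{nL}. \tag{A.2}$$

Let $\nu_0$ be uniform on $\{0,1\}$. Let $\nu_S$ be the product prior with factors $\nu_1$ on $S$ and $\nu_0$ elsewhere, and put $I_S=\int\mathrm E_p\|h\|^2\,d\nu_S$.

Integrate (A.1) against $\nu_S$. The cross terms with $i\notin S$ vanish, because $Y_i=np_i$ almost surely. For $i\in S$, the first identity in (A.2) gives
$$\left|\int\mathrm E_p\{h_i(Y)(Y_i-np_i)\}\,d\nu_S\right|\le\frac2L\int\mathrm E_p|h_i|\,d\nu_{S\setminus\{i\}}\le\frac2L\,I_{S\setminus\{i\}}^{1/2}.$$
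Thus $A_j=L^2\max_{|S|=j}I_S$ satisfies
$$A_0\le\eta,\qquad A_j\le\eta+4jA_{j-1}^{1/2}.$$
Since $\eta\le1$, induction gives $A_j\le(4j+1)^2\eta^{2^{-j}}$. By (A.2), every $y\in\mathcal Y_S$ has marginal probability at least $2^{-K}(nL)^{-j}$ under $\nu_S$. The result follows. ∎

For the upper bounds we use a class of estimators whose risk can be estimated without bias. Let $e_i$ be the $i$th unit vector and $a(k)=k(n-k)/n$. A *field* $v$ consists of functions $v_i(y)$, defined for outcomes with $y_i\le n-1$. It determines
$$h_i(y)=\frac{y_i}n\,v_i(y-e_i)+\Big(1-\frac{y_i}n\Big)v_i(y),\qquad\mathcal Av(y)=\sum_ia(y_i)\{v_i(y)-v_i(y-e_i)\},$$
where terms with a zero coefficient are omitted. Both are linear in $v$.

**LEMMA 2.** *For every field $v$ and every $p$, we have $D(p)=\mathrm E_pU(Y)$, where $U=2\mathcal Av+\|h\|^2$.*

*Proof.* Fix $i$, condition on the other counts, and write $r=p_i$. We use
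$$\frac{k+1}n f_{n,r}(k+1)=rf_{n-1,r}(k),\qquad\frac{n-k}n f_{n,r}(k)=(1-r)f_{n-1,r}(k).$$
In $\mathrm E\{h_i(Y)(Y_i-nr)\}$, the value of $v_i$ at $y_i=k$ has coefficient
$$f_{n-1,r}(k)\{r(k+1-nr)+(1-r)(k-nr)\}.$$
In the expectation of the $i$th term of $\mathcal Av$, its coefficient is
$$f_{n-1,r}(k)\{k(1-r)-(n-k-1)r\}.$$
Both equal $f_{n-1,r}(k)\{k-(n-1)r\}$. Now apply (A.1). ∎

The next lemma supplies the repeated squaring. Let $H_k=\sum_{l=1}^k1/l$, with $H_0=0$, and let $\lambda=H_{n-1}$.

**LEMMA 3.** *Let $J\in\{1,\dots,K\}$, $0<z\le1$, and $z_j=z^{2^{\max(J-j,0)}}$. There is a field with $|h_i|\le z/(8\lambda)$ for all $i$ and*
$$U(y)\le-\frac{j^2z_j}{16K\lambda^2}\quad\text{if }N(y)=j\ge1,\qquad U(y)\le\frac{z^{2^J}}{64K\lambda^2}\quad\text{if }N(y)=0.$$

*Proof.* Put $u_j=jz_j/(8K)$ and $w(k)=H_{n-1-k}-H_k$. Then $|w|\le\lambda$, and $a(k)\{w(k)-w(k-1)\}=-1$ for $0<k<n$. Let $N_{-i}(y)$ count the partial responses at doses other than $i$, and set
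$$v_i(y)=\lambda^{-2}\,u_{1+N_{-i}(y)}\,w(y_i).$$
The bound on $h_i$ is immediate.

If $N(y)=j$, the coefficient is $u_j$ at the $j$ partial doses and $u_{j+1}$ at the others. Since $u_j\le1$,
$$\lambda^2U(y)\le-2ju_j+ju_j^2+(K-j)u_{j+1}^2\le-ju_j+Ku_{j+1}^2.$$
For $j\ge1$, the inequalities $z_{j+1}^2\le z_j$ and $j+1\le2j$ give $Ku_{j+1}^2\le j^2z_j/(16K)=ju_j/2$. For $j=0$, the right side equals $z^{2^J}/(64K)$. ∎

## Appendix B: Proof of Theorem 1

Constants $c$ and $C$ may change from line to line. They do not depend on $n$, on the outcome, or on the estimator in the lower bounds.

Put $\varepsilon=n^{1-d/2}$ and $\tau(\theta)=\operatorname{logit}p(\theta)$, taken coordinatewise. Choose a slightly larger concentric closed ball $\Theta'$ within the neighborhood on which the model is regular. By compactness,
$$c\|\theta-\theta'\|\le\|\tau(\theta)-\tau(\theta')\|\le C\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta'). \tag{B.1}$$

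### B.1 *Lower Bounds*

Suppose that $\delta$ satisfies (1). Index the distribution of $Y$ by $t=\operatorname{logit}p$, and write $f_t(y)$ for its probability function. Let $\operatorname{dist}(t)$ be the distance from $t$ to $\tau(\Theta)$, and let $T=\{t:\operatorname{dist}(t)\le n^{-1/2}\}$. We first show that
$$\int_T\mathrm E_t\|h\|^2\,dt\ge c\,\varepsilon. \tag{B.2}$$

By (1), (A.1), and the Cauchy–Schwarz inequality, $\mathrm E_{\tau(\theta)}\|h\|^2\ge\gamma^2n/K$ for $\theta\in\Theta$. The Hessian of $\log f_t(y)$ has eigenvalues at least $-n/4$. By Jensen's inequality, the average of $f_t(y)$ over the ball of radius $n^{-1/2}$ about $\tau(\theta)$ is therefore at least $e^{-1/8}f_{\tau(\theta)}(y)$. So the integral of $\mathrm E_t\|h\|^2$ over that ball is at least $cn^{1-K/2}$.

Now integrate over $\theta\in\Theta$. By (B.1), the parameters whose balls contain a given $t$ have volume at most $Cn^{-q/2}$. This proves (B.2).

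*Part (ii).* The set $T$ is bounded uniformly in $n$. Changing variables from $t$ to $p$ and integrating over the whole cube gives $\int_Tf_t(y)\,dt\le C(n+1)^{-K}$. Thus (B.2) implies
$$\sum_y\|h(y)\|^2\ge cn^K\varepsilon.$$
Apply Lemma 1 with $j=K$. Either $\eta>1$, or $c\varepsilon\le L^{K-2}\eta^{2^{-K}}$. In both cases
$$(nL)^2M(\delta)=\eta\ge c\,(\varepsilon L^{2-K})^{2^K},$$
which proves (ii).

*Part (i).* We use Blyth's method in the form given by Brown and Hwang (1982). Equation (A.1) can be written as $D=\mathrm E_t\|h\|^2+2\operatorname{div}_t\mathrm E_th$. For a compactly supported Lipschitz function $\xi$, integration by parts gives
$$n^2M(\delta)\int\xi^2\ge\int\xi^2\,\mathrm E_t\|h\|^2-4\int\xi\,\nabla\xi\cdot\mathrm E_th\ge\frac12\int\xi^2\,\mathrm E_t\|h\|^2-8\int\|\nabla\xi\|^2. \tag{B.3}$$

For a fixed positive integer $k$, let $\xi$ be $1-k^{-1}\log_2\{\sqrt n\operatorname{dist}(t)\}$ truncated to $[0,1]$, so that $\xi=1$ on $T$. For $r\le1$, covering $\Theta$ by $Cr^{-q}$ balls of radius $r$ shows that $\{\operatorname{dist}\le r\}$ has volume at most $Cr^d$. Summing over dyadic shells, for $d\le2$ and $\sqrt n\ge2^k$,
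$$\int\|\nabla\xi\|^2\le\frac C{k^2}\sum_{l=1}^k(2^ln^{-1/2})^{d-2}\le\frac{C\varepsilon}k,\qquad\int\xi^2\le C2^{kd}n^{-d/2},$$
with $C$ independent of $k$. For a sufficiently large fixed $k$, (B.2) makes the right side of (B.3) at least $c\varepsilon$. Hence $n^2M(\delta)\ge cn$. ∎

### B.2 *Upper Bound*

Assume that $d\ge3$, so that $K\ge4$ and $\varepsilon\le n^{-1/2}$. Fix $\rho\in(0,1)$, to be chosen in Step 4. Constants may depend on $\rho$. We construct three fields $v^{(1)},v^{(2)},v^{(3)}$, with corresponding functions $h^{(1)},h^{(2)},h^{(3)}$.

*Step 1: Shrinkage toward the model.* For $t\in\mathbb R^K$, define
$$s=\{\|t-\tau(\theta)\|^2+\rho/n\}^{1/2},\qquad m_k(t)=\frac\varepsilon\rho\int_{\Theta'}s^{2-K-k}\,d\theta,$$
and put $m=1+m_0$ and $V=\nabla\log m$. Since $\Delta s^{2-K}=-K(K-2)(\rho/n)s^{-K-2}$,
$$2\operatorname{div}V+(1+\rho)\|V\|^2=-\frac{2K(K-2)\rho}n\,\frac{m_4}m-(1-\rho)\|V\|^2. \tag{B.4}$$

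Let $r_0=\max_{\Theta'}\|\tau\|$. Fix a smooth function $\phi$ that equals 1 for $\|t\|\le r_0+2$ and 0 for $\|t\|\ge r_0+3$. Set $F(r)=(\phi V)(\operatorname{logit}r)$ on the open cube, extend it by zero to the boundary, and define
$$v^{(1)}_i(y)=F_i(y/n).$$
For large $n$, both $h^{(1)}$ and $\mathcal Av^{(1)}$ vanish unless $y/n$ lies in a fixed compact subset of the open cube. Consider such a $y$, and put $t=\operatorname{logit}(y/n)$. Along the segment from $y/n$ to $(y-e_i)/n$, the logit changes by $O(1/n)$.

If $\|t\|>r_0+1$, then $s\ge1/2$ along these segments. There $F$ and its first derivatives are $O(\varepsilon)$, so $\mathcal Av^{(1)}$ and $h^{(1)}$ are $O(\varepsilon)$.

If $\|t\|\le r_0+1$, then $\phi=1$ along the segments. Put $W=m_3/m$. For $1\le k\le3$, derivatives of $m$ of order $k$ are bounded by $Cm_k$, and Hölder's inequality gives $m_k/m\le W^{k/3}$. Hence
$$\|\nabla^2V\|\le CW,\qquad\|V\|\,\|\nabla V\|\le CW.$$
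Also $m_1^2\le m_0m_2$ and $s\le C$, so $\|\nabla V\|\le Cm_2/m\le CW$. Because $s\ge(\rho/n)^{1/2}$, the value of $W$ changes by at most a constant factor along each segment. Taylor's formula and the identity $r_i(1-r_i)\,\partial/\partial r_i=\partial/\partial t_i$ now give
$$\mathcal Av^{(1)}(y)\le\operatorname{div}V(t)+CW/n,\qquad\|h^{(1)}(y)\|^2\le\|V(t)\|^2+CW/n.$$
For any $C$, there is a $C'$ such that $Cs^{-K-1}\le2K(K-2)\rho s^{-K-2}+C'$ for all $s>0$. The first term on the right of (B.4) therefore absorbs these errors, up to $O(\varepsilon/n)$.

Define $G(y)=(1-\rho)\|V(t)\|^2$ when $N(y)=K$ and $\|t\|\le r_0+1$, and $G(y)=0$ otherwise. Put $b(k)=a(k)/n$. The product $\prod_ib(y_i)$ is bounded away from zero on the compact set above. Thus, for some constant $C_0>0$ and all $y$,
$$2\mathcal Av^{(1)}+(1+\rho)\|h^{(1)}\|^2\le-G+C_0\varepsilon\prod_ib(y_i). \tag{B.5}$$

*Step 2: Spreading the remainder.* Let $\bar b=(n-1)/(2n\lambda)$, and define
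$$g(k)=\sum_{l=1}^k\frac{\bar b-b(l)}{a(l)},\qquad0\le k\le n-1.$$
Since $\sum_{l=1}^{n-1}1/a(l)=2\lambda$, we have $g(0)=g(n-1)=0$ and $|g|\le1$. Set
$$v^{(2)}_i(y)=\tfrac12C_0\varepsilon\,\bar b^{\,i-1}g(y_i)\prod_{l>i}b(y_l)$$
when $N_{-i}(y)=K-1$, and $v_i^{(2)}(y)=0$ otherwise.

Then $\|h^{(2)}\|\le C\varepsilon$. If $N(y)<K$, both $h^{(2)}$ and $\mathcal Av^{(2)}$ vanish. If $N(y)=K$, the sum defining $\mathcal Av^{(2)}$ telescopes:
$$2\mathcal Av^{(2)}=C_0\varepsilon\Big\{\bar b^K-\prod_ib(y_i)\Big\}. \tag{B.6}$$

*Step 3: Repeated squaring.* Take $v^{(3)}$ from Lemma 3, with $J=K$ and $z=16C_0\varepsilon\lambda^{2-K}$. For large $n$, we have $z\le\varepsilon\le1$. Let $\delta$ be the estimator determined by $v^{(1)}+v^{(2)}+v^{(3)}$.

If $N(y)<K$, only $v^{(3)}$ contributes to $U$, and Lemma 3 applies directly. If $N(y)=K$, then $\|h\|^2\le(1+\rho)\|h^{(1)}\|^2+C\varepsilon^2$. Combining (B.5), (B.6), $\bar b\le1/\lambda$, and Lemma 3 gives, for large $n$,
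$$U\le-G+\frac z{16\lambda^2}-\frac{Kz}{16\lambda^2}+C\varepsilon^2\le-G-\frac z{16\lambda^2},$$
because $\varepsilon^2=o(z/\lambda^2)$. By Lemma 2, for every $p$,
$$D(p)\le-\mathrm E_pG+\frac{z^{2^{K-1}}}{16K\lambda^2}\left\{\frac{z^{2^{K-1}}}4-\Pr\nolimits_p(N\ge1)\right\}. \tag{B.7}$$
In particular, $M(\delta)\le z^{2^K}/(64Kn^2\lambda^2)\le C\omega_n$.

A dose has a partial response whenever its first two subjects disagree, so $\Pr_p(N\ge1)\ge2\max_ip_i(1-p_i)$. Since $z\le\varepsilon$, (B.7) is negative if $\max_ip_i(1-p_i)\ge\varepsilon^{2^{K-1}}$. This is the last assertion of (iii).

*Step 4: The saving under the model.* Choose $\gamma'$ with $\gamma<\gamma'<(d-2)b_*$. By (B.7) and compactness, it suffices to find $\rho$ such that
$$\liminf n^{-1}\mathrm E_{p(\theta_n)}G\ge\gamma'$$
whenever $\theta_n\to\theta$ in $\Theta$.

Along such a sequence, $\sqrt n\{\operatorname{logit}(Y/n)-\tau(\theta_n)\}$ converges in distribution to a centered normal vector $Z$. Its covariance is diagonal, with entries $1/[p_i(\theta)\{1-p_i(\theta)\}]\le1/b_*$. Let $P_\theta$ be the projection onto the orthogonal complement of the range of the derivative $\dot\tau(\theta)$.

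Suppose that $\zeta_n\to\zeta$ in $\mathbb R^K$. Substitute $\theta_n+u/\sqrt n$ for the integration variable in $m_0$. The powers of $n$ cancel, and
$$m_0\Big(\tau(\theta_n)+\frac{\zeta_n}{\sqrt n}\Big)\to\frac1\rho\int_{\mathbb R^q}\{\|\zeta-\dot\tau(\theta)u\|^2+\rho\}^{1-K/2}\,du=\frac{c_\theta}\rho\,(\|P_\theta\zeta\|^2+\rho)^{1-d/2},$$
where $c_\theta$ is positive and continuous in $\theta$. Dominated convergence applies because (B.1) bounds the integrand by $C(1+\|u\|)^{2-K}$, and $K-2>q$.

The same argument applies to the gradient in $\zeta$. Thus $n^{-1}\|V\|^2$ at these points converges to $\psi_\theta(\|P_\theta\zeta\|^2)$, where
$$\psi_\theta(w)=\frac{(d-2)^2w}{(w+\rho)^2}\left\{1+\frac{\rho\,(w+\rho)^{d/2-1}}{c_\theta}\right\}^{-2}.$$
The extended continuous mapping theorem and Fatou's lemma give
$$\liminf n^{-1}\mathrm E_{p(\theta_n)}G\ge(1-\rho)\,\mathrm E\,\psi_\theta(\|P_\theta Z\|^2). \tag{B.8}$$

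The right side is continuous in $\theta$. As $\rho\downarrow0$, it increases to $(d-2)^2\mathrm E\|P_\theta Z\|^{-2}$. This limit is at least $(d-2)b_*$, because $\|P_\theta Z\|^2$ is stochastically at most $\chi^2_d/b_*$. The relatively open sets on which the right side of (B.8) exceeds $\gamma'$ therefore increase to cover $\Theta$. By compactness, one value of $\rho$ works for all $\theta$. This proves (1). ∎

## Appendix C: Proof of Theorem 2

Write $Q_K(\beta)$ for the infimum in the theorem. Since $\sigma(p)\le\sqrt K$,
$$|Q_K(\beta')-Q_K(\beta)|\le|\Phi^{-1}(\beta')-\Phi^{-1}(\beta)|\sqrt K. \tag{C.1}$$

On $\mathcal P_K$, the probabilities $\chi_i$ are bounded away from 0 and 1. Uniformly on that set, therefore, $cK\le\mu(p)\le(1-c)K$, and $(N-\mu)/\sigma$ is asymptotically standard normal by the Berry–Esseen theorem. Also $R_0(p)\ge cK$ there.

The loss $\ell_0=\|\tilde p-p\|^2$ is at most $K$ and has variance at most $K$. Hence, for every event $A$,
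$$|\mathrm E_p(\ell_01_A)-R_0(p)\Pr\nolimits_p(A)|\le\sqrt K. \tag{C.2}$$

### C.1 *Lower Bound*

Fix $0<\beta'<\beta$. Choose $p\in\mathcal P_K$ within 1 of the infimum defining $Q_K(\beta')$, and put $j=\lfloor\mu(p)-\Phi^{-1}(\beta')\sigma(p)\rfloor$. Then $j\le Q_K(\beta')+1$ and $\Pr_p(N\le j)\to1-\beta'$.

Let $\delta$ satisfy (2). Suppose that $\|h(y)\|\le1$ whenever $N(y)\le j$. On that event, $\|\delta-p\|^2\ge\ell_0-2\sqrt K$. By (C.2), $R(\delta,p)\ge\{1-\beta'-o(1)\}R_0(p)$, which contradicts (2) for large $K$.

Hence some $y$ with $N(y)\le j$ has $\|h(y)\|>1$. It belongs to $\mathcal Y_S$ for a set $S$ of size $j$. Lemma 1 shows that either $\eta>1$ or $1\le C^K\eta^{2^{-j}}$. In both cases $M(\delta)\ge\exp(-CK2^j)$, and so
$$M_K^*(\beta)\ge\exp\{-CK\,2^{Q_K(\beta')}\}. \tag{C.3}$$

### C.2 *Upper Bound*

Put $\Lambda=\max_k|\sum_{i\ge k}(\tilde p_i-p_i)|$. Summation by parts gives $|(\tilde p-p)\cdot r|\le\Lambda$ for every nondecreasing $r\in[0,1]^K$.

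Let $\hat p$ be a least squares fit of $\tilde p$ over the closure of $\mathcal P_K$. For $p\in\mathcal P_K$,
$$\|\hat p-p\|^2\le2(\tilde p-p)\cdot(\hat p-p)\le4\Lambda,$$
so $R(\hat p,p)=O(\sqrt K)$ uniformly, by Doob's inequality.

We estimate the loss of $\hat p$ by
$$\hat\ell=\|\tilde p-\hat p\|^2-\sum_i\frac{\tilde p_i(1-\tilde p_i)}{n-1}.$$
For every $p\in[0,1]^K$,
$$\hat\ell-\|\hat p-p\|^2=\sum_i\left\{\frac{Y_i(Y_i-1)}{n(n-1)}-p_i^2\right\}-2(\tilde p-p)\cdot\hat p.$$
The summands are independent and centered, and the last term is at most $2\Lambda$ in absolute value. For fixed $\alpha>0$ and large $K$, Hoeffding's inequality and a union bound give, uniformly on $[0,1]^K$,
$$\Pr\nolimits_p\left(\big|\hat\ell-\|\hat p-p\|^2\big|>\alpha K\right)\le2(K+1)e^{-2\alpha^2K/9}\le e^{-\alpha^2K/5}. \tag{C.4}$$

Fix $\beta<\beta'<1$, and put $j=\lfloor Q_K(\beta')\rfloor$ and $J=j-\lceil\log K\rceil$. For large $K$, we have $cK\le J<j\le K$. Let $\check p$ be the estimator from Lemma 3, with this $J$ and a constant $z\in(0,1)$. Define
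$$A=\{\hat\ell\le\alpha K,\ N\ge j\},\qquad\delta=1_A\,\hat p+(1-1_A)\,\check p.$$
We choose $z$ first and then $\alpha$.

*Saving on $\mathcal P_K$.* For any fixed $\alpha$, the risk bound for $\hat p$, (C.4), and the normal approximation give $\Pr_p(A)\ge\beta'-o(1)$ uniformly on $\mathcal P_K$. Since $\|\check p-\tilde p\|\le z\sqrt K$, we have $\|\check p-p\|^2\le\ell_0+3zK$. By (C.2),
$$R(\delta,p)\le(1-\beta')R_0(p)+3zK+o(K).$$
A sufficiently small $z$, independent of $\alpha$, therefore ensures (2) for large $K$.

*Excess at an arbitrary $p$.* Let $\bar F(k)=\Pr_p(N\ge k)$. A sum of independent Bernoulli variables has a log-concave probability function and hence a log-concave survival function. As $\bar F(0)=1$, it follows that $\bar F(j)^{J/j}\le\bar F(J)$.

Let $B=A\cap\{\|\hat p-p\|^2>2\alpha K\}$. Its probability is at most $\bar F(j)$, and by (C.4) it is also at most $e^{-\alpha^2K/5}$. Consequently,
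$$\Pr\nolimits_p(B)\le\bar F(j)^{J/j}\exp\left\{-\frac{\alpha^2K(j-J)}{5j}\right\}\le\bar F(J)\,K^{-\alpha^2/5}.$$
For large $K$, this yields $\mathrm E_p(\|\hat p-p\|^21_A)\le3\alpha K\bar F(J)$ for every $p$. Since $R(\delta,p)\le R(\check p,p)+\mathrm E_p(\|\hat p-p\|^21_A)$, Lemmas 2 and 3 give
$$R(\delta,p)-R_0(p)\le\left(3\alpha K-\frac{J^2z}{16Kn^2\lambda^2}\right)\bar F(J)+z^{2^J}.$$
Because $J\ge cK$, the bracket is negative for a sufficiently small fixed $\alpha$. Hence
$$M_K^*(\beta)\le z^{2^J},\qquad J=Q_K(\beta')-O(\log K). \tag{C.5}$$

Take logarithms twice in (C.3) and (C.5). Letting $\beta'$ tend to $\beta$ from below and from above, respectively, and using (C.1) completes the proof. ∎
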